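# Repair of an Omitted Write in Incremental Memory: Limits of Cancellation by Regeneration

Claude

*Autonomous unpublished manuscript*

## Abstract

When one append to a softmax memory is omitted, later writes may compensate for it. We ask how completely they can do so. We work in Kasai's TRIM model with bounded entries, zero biases, fixed dimension and temperature, and conditionally i.i.d. original writes. The readout error after $t$ steps is measured uniformly over the query ball; without compensation it is $O(t^{-1})$. Suppose that keys are informative about mean values, that the key law is known and has density bounded below on some ball, and that original values leave a margin below their bound. The best rate for writers that change only values is then $t^{-1-\Theta(1/\log\log t)}$. For writers that also move keys it is $t^{-2+o(1)}$. Causal writers attain both rates. The lower bounds need no density or margin and allow knowledge of all future inputs. The second needs affinely spanning keys, holds at infinitely many times, and excludes permanent exact recovery. For scalar values and deterministic writers that ignore the state, 1 and 2 are also the minimax decay exponents of signed single-write influence over input-driven query rules.

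## 1 Introduction

An append-only memory cannot go back to insert a missed entry. Its writer can only alter what it stores afterwards. In the TRIM model, Kasai [6] splits the influence of an omitted write into direct-deletion, regeneration, and query-change contributions. Direct deletion is $O(T^{-1})$ at evaluation time $T$, and so is regeneration when the later writes change by a bounded total amount. These estimates treat the contributions separately. However, in the controlled experiment of [6], a writer that adjusts later values cancels about 71% of direct deletion at one short horizon. This raises two questions. Can cancellation improve the rate $T^{-1}$? What error must remain, whatever the writer does?

We study the largest readout error over the query ball. Throughout, entries are bounded, biases are zero, dimension and temperature are fixed, and original writes are conditionally i.i.d. The lower bounds assume that keys are informative about mean values. The constructions assume a known key law with density bounded below on a ball, and a margin in the value bound.

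Our first result concerns writers that preserve keys, as the experimental writer of [6] does. Such a writer can reach error $t^{-1-c/\log\log t}$ after $t$ steps (Theorem 4.2). It cannot beat $t^{-1-C/\log\log t}$, even if all stored values are refitted offline (Theorem 4.1). Our second result is that small key displacements double the exponent. One causal writer attains $t^{-2+o(1)}$ for every omitted label up to $t/2$ (Theorem 4.3). If the keys affinely span the key space, every sequence of later writes has error at least $t^{-2}(\log t)^{-1/2-\varepsilon}$ infinitely often (Theorem 4.4). For scalar values and deterministic writers that ignore the state, both exponents carry over to worst-case signed influence under input-driven queries (Theorem 5.2).

Zweiger et al. [11] fit shorter caches and observe that, without biases, a shorter cache cannot reproduce the dot-product normalizer exactly. Ramesh [8] studies exact recovery in affine recurrent memories. We determine decay exponents when the later entries themselves carry out the repair. Our constructions adapt a sign-feedback idea of Dwivedi et al. [4]. Appendix A discusses earlier work, Appendices B–E contain the proofs, and Appendix F lists the hypotheses.

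## 2 Model and assumptions

Fix integers $d,p\ge1$ and constants $K,V,\tau>0$. Let $\mathbb B$ be the closed ball of radius $K$ about $0$ in $\mathbb R^d$, and put $\mathcal W:=\mathbb B\times\{v\in\mathbb R^p:\|v\|\le V\}$. Write $\|F\|_{\mathbb B}:=\sup_{q\in\mathbb B}\|F(q)\|$. Positive constants $c,C$ may change between occurrences and depend on the model, but not on time.

### 2.1 Causal memory model

**Retrieval.** For a nonempty memory $M=((k_i,v_i))_i$, define

$$
R(q;M):=\frac{\sum_i\kappa(q,k_i)v_i}{\sum_i\kappa(q,k_i)},\qquad \kappa(q,k):=\exp\Big(-\frac{\|q-k\|^2}{2\tau}\Big).
$$

The empty memory returns zero. With $A:=2K^2/\tau$, we have $e^{-A}\le\kappa\le1$ on $\mathbb B\times\mathbb B$.

**Q–R–U–W loop.** As in [6], step $t$ forms a query $q_t=\phi(h_t)$, reads $r_t=R(q_t;M_{t-1})$, and updates the state to $h_{t+1}=U_t(h_t,z_t,r_t)$ using an input $z_t$. A *causal writer* then appends one pair $w_t=(k_t,v_t)$. It may use $h_{1:t+1}$, $z_{1:t}$, $M_{t-1}$, and its own randomness. All maps are measurable, and $M_0$ is empty. This is the *original run*.

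**(B) Bounded entries and zero biases.** The map $\phi$ takes values in $\mathbb B$. All original pairs, and all regenerated pairs of Section 3, lie in $\mathcal W$ almost surely (a.s.). The score biases allowed in [6] are zero.

### 2.2 Original-write statistical model

**(S) Conditionally i.i.d. original writes.** Given a latent condition $\theta$, the inputs are i.i.d. Original writes satisfy $w_t=\Phi(z_t)$ for a fixed measurable $\Phi$ with values in $\mathcal W$. The target $y_t\in\mathbb R^p$ is a fixed square-integrable function of $(\theta,z_t)$.

Conditions (B) and (S) are always in force. As in [6], (S) does not constrain the writer after an omission. The lower bounds use the following conditions, each required for almost every $\theta$.

**(I1) Informative keys.** Given $\theta$, the variable $\mathbb E[v_1\mid\theta,k_1]$ is not a.s. constant.

**(I2) Spanning keys.** Given $\theta$, the law of $k_1$ is not concentrated on an affine hyperplane.

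The constructions use the following conditions.

**(R1) Common key law with a density patch.** The key $k_1$ is independent of $\theta$. Its law dominates a positive multiple of Lebesgue measure on a closed ball $B_0\subseteq\mathbb B$ of positive radius. The writer may depend on this law.

**(R2) Value margin.** There is $V_0<V$ such that $\|v_1\|\le V_0$ a.s.

**(R3) Full patch.** We have $k_1\in B_0$ a.s.

Condition (R1) implies (I2). All five conditions hold, for example, if keys are uniform on $\mathbb B$, $\theta=\pm1$, and the scalar value is $\theta V/2$ times the sign of the first key coordinate. The controlled experiment of [6] satisfies (I1)–(I2), but not (R1).

## 3 Single-write repair error

**Regenerated run.** Fix a label $j\ge1$. The *regenerated run* shares the inputs and writer randomness of the original run but skips the append at time $j$. Its pairs are $w_s^{\rm R}=(k_s^{\rm R},v_s^{\rm R})$ for $s\ne j$, with $w_s^{\rm R}=w_s$ for $s<j$. A writer is *key-preserving* if always $k_s^{\rm R}=k_s$. It is *state-blind* if its output at time $t$ is a Borel function of its current memory and $\Phi(z_1),\dots,\Phi(z_t)$.

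For $t\ge j$, put

$$
Z_t:=\sum_{s\le t}\kappa(\cdot,k_s),\qquad N_t:=\sum_{s\le t}\kappa(\cdot,k_s)v_s,\qquad R_t:=N_t/Z_t.
$$

Define $Z_t^{\rm R},N_t^{\rm R},R_t^{\rm R}$ likewise from the $t-1$ regenerated pairs. The *repair error* is

$$
\mathcal E_{j,t}:=\|R_t^{\rm R}-R_t\|_{\mathbb B}.
$$

If later writes are unchanged, then $\mathcal E_{j,t}\le2Ve^A/t$ [6, Lemma 4.2].

**Signed influence.** The signed single-write influence and its decomposition in [6] are

$$
D^{\rm R}_{j,T}:=\mathbb E\big[\|R^{\rm R}_{T-1}(q_T^{\rm R})-y_T\|^2-\|R_{T-1}(q_T)-y_T\|^2\big]
=C^{\rm R,del}_{j,T}+C^{\rm R,reg}_{j,T}+C^{\rm R,qry}_{j,T}.
$$

The last term is the expected loss change from $R_{T-1}(q_T)$ to $R_{T-1}(q_T^{\rm R})$. The first two sum to the expected loss change from $R_{T-1}(q_T^{\rm R})$ to $R^{\rm R}_{T-1}(q_T^{\rm R})$. Thus the repair error controls what remains after regeneration has offset direct deletion.

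**Unnormalized error.** Set $H_t:=N_t^{\rm R}-R_tZ_t^{\rm R}$ and $\psi_t:=Z_t^{\rm R}/Z_t-1$. For $t\ge\max\{j,2\}$,

$$
e^{-A}(t-1)\mathcal E_{j,t}\le\|H_t\|_{\mathbb B}\le t\,\mathcal E_{j,t},\qquad e^{-A}/2\le1+\psi_t\le e^A\ \text{ on }\mathbb B. \tag{1}
$$

**Lemma 3.1** (One-step repair identity)**.** *For $t>j$,*

$$
H_t-H_{t-1}=\kappa(\cdot,k_t^{\rm R})(v_t^{\rm R}-R_t)-(1+\psi_{t-1})\,\kappa(\cdot,k_t)(v_t-R_t).
$$

The proof is in Appendix B.1.

## 4 Long-context limits of repair

We give lower bounds and constructions, first with fixed keys and then with movable keys.

### 4.1 Repair through values

**Theorem 4.1** (Lower bound with preserved keys)**.** *Assume (I1). Almost surely there is a finite $C$ with the following property for all sufficiently large $t$. For every $j\le t$ and every memory $M$ with keys $(k_s)_{s\le t,\,s\ne j}$ and arbitrary values of norm at most $V$,*

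$$
\|R(\cdot;M)-R_t\|_{\mathbb B}\ge t^{-1-C/\log\log t}.
$$

*In particular, this bounds $\mathcal E_{j,t}$ from below for every key-preserving writer.*

The proof is in Appendix C.1. With preserved keys,

$$
H_t=N_t^{\rm R}-N_t+\kappa(\cdot,k_j)R_t. \tag{2}
$$

Changing values adds an entire function of the query to (2). Under (I1), the last term has complex poles, which no entire function cancels. Polynomial approximation of $R_t$ still gives a small gain, of the order that Theorem 4.1 permits.

**Theorem 4.2** (Optimal repair with preserved keys)**.** *Assume (R1)–(R2). There are a state-blind, key-preserving writer and $c>0$ such that, for all sufficiently large $t$ and all $j\le t/2$,*

$$
(\mathbb E\,\mathcal E_{j,t}^2)^{1/2}\le t^{-1-c/\log\log t}.
$$

*Almost surely, the same bound holds for $\max_{j\le t/2}\mathcal E_{j,t}$ at all sufficiently large $t$.*

The proof is in Appendix D.4.

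### 4.2 Repair through keys and values

Multiplying the weight of every original entry by $1-1/t$ leaves the readout unchanged. The total weight becomes $t-1$, the size of the regenerated memory. The next writer tracks this reweighted memory by moving each arriving pair a distance at most $t^{-1+o(1)}$.

**Theorem 4.3** (Inverse-square repair)**.** *Assume (R1)–(R2). There are a state-blind writer and $C<\infty$ such that, for all sufficiently large $t$ and all $j\le t/2$,*

$$
(\mathbb E\,\mathcal E_{j,t}^2)^{1/2}\le t^{-2+C/\log\log t}.
$$

*If (R3) also holds, there is such a writer with the bound $t^{-2}(\log t)^C$. In either case, almost surely, the bound holds for $\max_{j\le t/2}\mathcal E_{j,t}$ at all sufficiently large $t$.*

The proof is in Appendix D.3. The exponent cannot be improved, even without causality.

**Theorem 4.4** (Lower bound for arbitrary later writes)**.** *Assume (I1)–(I2). Almost surely, the following hold for every $j$, every sequence $(w_t^{\rm R})_{t>j}$ in $\mathcal W$, and every $\varepsilon>0$.*

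(i) *For all sufficiently large $n$,*

$$
\sum_{t=j+1}^n t\,\mathcal E_{j,t}\ge(\log n)^{1/2-\varepsilon}.
$$

(ii) *For infinitely many $t$, $\ \mathcal E_{j,t}\ge t^{-2}(\log t)^{-1/2-\varepsilon}$.*

(iii) *If all original and regenerated keys have the same norm, there is $c>0$ such that $n^{-1}\sum_{t=n}^{2n}\mathcal E_{j,t}\ge cn^{-2}$ for all sufficiently large $n$.*

The proof is in Appendices C.2–C.4. By Lemma 3.1, an accurate writer must imitate the effect of each new entry multiplied by $1+\psi_{t-1}$. We show that it can do so for several different entries only if $\psi_{t-1}$ is small and the keys barely move. Since one entry is missing, a very small $\psi_{t-1}$ requires a large total key displacement. These two requirements conflict.

## 5 Signed single-write influence and predictive gains

For any fixed reference predictor, $D^{\rm R}_{j,T}$ is the difference between the whole-memory and regenerated-memory gains [6, Section 5.2]. The following statements therefore apply to that difference as well.

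**Corollary 5.1** (Cancellation of direct deletion)**.** *Assume (R1)–(R2) and use the writer of Theorem 4.3. For arbitrary update maps, uniformly over $j\le(T-1)/2$,*

$$
|D^{\rm R}_{j,T}-C^{\rm R,qry}_{j,T}|=|C^{\rm R,del}_{j,T}+C^{\rm R,reg}_{j,T}|\le T^{-2+o(1)}.
$$

A signed expectation can vanish for a particular task, so a converse must range over tasks. A *test* consists of a constant target $y\in\{0,1\}$ and Borel query rules $q_{t+1}=Q_t(\Phi(z_1),\dots,\Phi(z_t))\in\mathbb B$. Every test is realized by a Q–R–U–W loop with bounded states and has zero query-change contribution.

**Theorem 5.2** (Minimax exponents of signed influence)**.** *Let $p=1$, assume (I1) and (R1)–(R2), and fix $j$. Then*

$$
\min_{\text{state-blind writers}}\ \sup_{\text{tests}}\ \limsup_{T\to\infty}\frac{\log|D^{\rm R}_{j,T}|}{\log T}=-2.
$$

*Over state-blind, key-preserving writers, the minimum is $-1$.*

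Both proofs are in Appendix E. Theorem 5.2 makes no claim about writers that use $h_{t+1}$, since they know the next query. Theorems 4.1 and 4.4 do cover such writers.

## 6 Conclusions and Future Directions

Under (B), (S), (I1), and (R1)–(R2), regeneration can improve the uniform readout error from order $t^{-1}$ to $t^{-2+o(1)}$, and no larger decay exponent is possible. Any polynomial improvement requires moving keys. Value compensation gains only a factor $\exp(-\Theta(\log t/\log\log t))$.

These are asymptotic results for one head with fixed dimension and temperature, and we have not optimized their constants. The subpolynomial gap between Theorems 4.3 and 4.4 remains open. So do constructions for normalized keys and the optimal rate when the writer may change biases.

# Supplementary Material

## A Related work and positioning (Section 1)

**Single-write influence.** The model, the omission, the decomposition, and the idea of a compensatory writer come from Kasai [6]. That paper bounds direct deletion and regeneration separately and observes their cancellation numerically. It gives neither a rate below $T^{-1}$ nor a lower bound over writers.

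**Cache fitting and attention mass.** Zweiger et al. [11] fit values and biases to reproduce attention outputs and normalizers on reference queries. They note that matching both suffices under later concatenation, and that the zero query counts the entries of a bias-free dot-product cache. We use this counting observation in Theorem 4.4(iii). The visibility of a hidden normalizer under common appended entries is also studied in [5, 12]. Here the two memories receive different continuations, one of them chosen to conceal the omission. Lemma C.3 shows that approximate normalizer matching is still necessary. Lemma C.4 handles distance-based scores with unnormalized keys.

**Coresets and exact recovery.** Cohen [3] constructs subsets of size $n$ with uniform attention error $O(1/n)$, for fixed dimensions and radii. Such results select entries from a completed cache. Our writers modify arriving entries, and our lower bound in Theorem 4.4 uses the fact that successive memories are nested. Ramesh [8] characterizes when a transported state correction removes a record from an affine recurrence. That correction edits the stored state, which our writers cannot do.

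**Online discrepancy.** Dwivedi et al. [4] thin i.i.d. points using the signs of Haar discrepancies, so that orthogonality gives each coefficient a drift toward zero. Bansal et al. [1] use uncorrelated coordinates for online balancing. Appendix D applies this mechanism to displacements in polynomial bases, with vanishing step sizes and a moving target.

## B Identities and analytic preliminaries (Sections 3 and 4)

### B.1 Proof of Lemma 3.1

From $R_tZ_t=N_t$ we get $(R_t-R_{t-1})Z_{t-1}=\kappa(\cdot,k_t)(v_t-R_t)$. The definition of $H_t$ gives

$$
H_t-H_{t-1}=\kappa(\cdot,k_t^{\rm R})(v_t^{\rm R}-R_t)-(R_t-R_{t-1})Z^{\rm R}_{t-1}.
$$

Substitute $Z^{\rm R}_{t-1}=(1+\psi_{t-1})Z_{t-1}$. ∎

### B.2 Classical facts

Extend $\kappa$ holomorphically by reading $\|x\|^2$ as $\sum_ax_a^2$. Let $B'$ be a fixed real ball and $P$ a polynomial of degree at most $n$, where $n\ge1$.

**(P1) Bernstein growth.** On any fixed bounded subset of $\mathbb C^d$, $|P|\le C^n\sup_{B'}|P|$. This is the one-variable Bernstein bound applied in each coordinate of a cube inside $B'$. By Cauchy's estimates, the sum of the absolute coefficients of $P$ satisfies a bound of the same form.

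**(P2) Markov's inequality** [7]**.** We have $\sup_{B'}\|\nabla P\|\le Cn^2\sup_{B'}|P|$.

**(P3) Kreĭn's theorem** [9, Chapter 6]**.** Suppose an entire function $F$ is a quotient of bounded holomorphic functions in each half-plane $\pm\operatorname{Re}\zeta>0$. Then $F$ is of exponential type, with type at most $\max\{0,\limsup_{x\in\mathbb R,\,|x|\to\infty}|x|^{-1}\log|F(x)|\}$. An entire function of exponential type zero that is bounded on a line is constant [2, Chapter 6].

Throughout, $m_t:=\lceil3\log t/\log\log t\rceil$. Thus $m_t!=t^{3+o(1)}$, and $C^{m_t}=t^{o(1)}$ for fixed $C$.

## C Lower bounds (Section 4)

Let $\mu$ be the law of $w_1$ given $\theta$. Almost surely, for every $r$, the empirical law of consecutive disjoint $r$-blocks of original pairs converges weakly to $\mu^{\otimes r}$. Fix such a realization at which the assumed conditions hold. The rest of this appendix is deterministic, and constants may depend on the realization.

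Keep one value coordinate for which (I1) holds. This can only decrease errors, so we may assume $p=1$. Put

$$
Z_\infty:=\int\kappa(\cdot,k)\,d\mu,\qquad N_\infty:=\int\kappa(\cdot,k)v\,d\mu,\qquad R:=N_\infty/Z_\infty.
$$

Weak convergence and equicontinuity give $Z_t/t\to Z_\infty$ and $N_t/t\to N_\infty$ locally uniformly on $\mathbb C^d$.

### C.1 Poles and proof of Theorem 4.1

**Lemma C.1** (Poles of an informative readout)**.** *The real-analytic function $R$ is nonconstant. On every real line where it is nonconstant, its meromorphic continuation has a nonreal pole.*

*Proof.* Let $g(k)$ be the mean value given the key under $\mu$, and let $\mu_{\rm K}$ be the key marginal. If $R\equiv c$, the Gaussian convolution of $(g-c)\mu_{\rm K}$ vanishes. Taking Fourier transforms gives $g=c$ almost everywhere, contrary to (I1).

On a line $q_0+\zeta u$ with $\|u\|=1$, cancel the factor $e^{-\zeta^2/(2\tau)}$ from $N_\infty$ and $Z_\infty$. The remaining functions are entire and $O(e^{C|\operatorname{Re}\zeta|})$. Multiplying both by $e^{\mp C\zeta}$ represents $R$ as a quotient of bounded holomorphic functions in each half-plane. For real $\zeta$, the denominator is positive and $|R|\le V$. Without a nonreal pole, $R$ would be entire on this line, hence constant by (P3). ∎

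*Proof of Theorem 4.1.* Choose a unit vector $u$ such that $R(\zeta u)$ is nonconstant, and a pole $\zeta_*$ of order $m$. Let $\gamma$ be a circle about $\zeta_*$ whose closed disc contains no other zero of $Z_\infty(\zeta u)$.

Let $\mathcal E$ be the error of $M$, and define $H_t$ by (2) with the numerator of $M$ in place of $N_t^{\rm R}$. Since $H_t/\kappa(\cdot,k_j)-R_t$ is entire,

$$
\oint_\gamma(\zeta-\zeta_*)^{m-1}\frac{H_t(\zeta u)}{\kappa(\zeta u,k_j)}\,d\zeta
=\oint_\gamma(\zeta-\zeta_*)^{m-1}R_t(\zeta u)\,d\zeta .
$$

The right side does not depend on $j$ or $M$ and has a nonzero limit. Define

$$
F(\zeta):=t^{-1}e^{\zeta^2/\tau}Z_t(\zeta u)H_t(\zeta u).
$$

For large $t$, both $|Z_t/t|$ and $|\kappa(\cdot,k_j)|$ are bounded below on $\gamma$. Hence $\max_\gamma|F|\ge c$, uniformly in $j$ and $M$. On $[-K,K]$, (1) gives $|F|\le Ct\mathcal E$.

By (2) and $Z_tR_t=N_t$, the function $F$ is a linear combination of exponentials $e^{\lambda\zeta}$ with $|\lambda|\le2K/\tau$. Its coefficients have absolute sum at most $2Vt$. On a fixed disc containing $\gamma$ and $[-K,K]$, its Taylor polynomial of degree $m_t$ therefore has error at most $tC^{m_t}/m_t!\le t^{-1}$. Applying (P1) to this polynomial yields

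$$
c\le C^{m_t}(t\mathcal E+t^{-1}).
$$

Since $C^{m_t}/t\to0$, we obtain $\mathcal E\ge c\,C^{-m_t}/(2t)$ for large $t$. ∎

### C.2 Rigidity of appended entries

For $F\in C(\mathbb B)$, define $\Psi_F(k,v):=\kappa(\cdot,k)(v-F)\in C(\mathbb B)$. Write $\Psi:=\Psi_R$. Its derivative in direction $(a,b)$ is

$$
D\Psi(k,v)[a,b](q)=\kappa(q,k)\big(\tau^{-1}\langle q-k,a\rangle(v-R(q))+b\big). \tag{C.1}
$$

By (I1)–(I2), the support of $\mu$ contains points $w_i^*=(k_i^*,v_i^*)$, $1\le i\le r$, whose keys affinely span $\mathbb R^d$ and whose values are not all equal. In the rest of Appendix C, norms of functions are sup norms on $\mathbb B$.

**Lemma C.2** (Rigidity)**.** *There are $\delta,C>0$ with the following properties.*

(i) *If $\|F-R\|\le\delta$ and $w,w'\in\mathcal W$, then $\|w'-w\|\le C\|\Psi_F(w')-\Psi_F(w)\|$.*

(ii) *Let $x_i,x_i'\in\mathcal W$, with $\|x_i-w_i^*\|\le\delta$, and let $\|F_i-R\|\le\delta$. For every $\psi\in C(\mathbb B)$ with $e^{-A}/2\le1+\psi\le e^A$,*

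$$
\|\psi\|\le C\sum_{i=1}^r\|\Psi_{F_i}(x_i')-(1+\psi)\Psi_{F_i}(x_i)\|.
$$

*Proof.* Identities between real-analytic functions on $\mathbb B$ extend to $\mathbb R^d$, and meromorphically to complexified lines. We use this throughout.

*Step 1: part (i).* Suppose $\Psi(k,v)=\Psi(k',v')$. Evaluation at $(k+k')/2$ gives $v=v'$. If $k\ne k'$, then $R=v$ off a hyperplane, contrary to Lemma C.1. If (C.1) vanishes, evaluation at $k$ gives $b=0$, and the same reasoning gives $a=0$.

Thus $\Psi$ is an injective $C^1$ map with injective derivative. Its difference quotients are bounded below on the compact set $\mathcal W$. The map $\Psi_F-\Psi$ has Lipschitz constant at most $C\|F-R\|$, which proves (i) for small $\delta$.

*Step 2: exact rigidity.* We claim that if $\rho>0$ on $\mathbb B$ and $\Psi(k_i',v_i')=\rho\Psi(w_i^*)$ for all $i$, then $\rho=1$. In this step and the next, we drop the stars. Put

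$$
\ell_i(q):=\tau^{-1}\langle k_i'-k_i,\ q-(k_i'+k_i)/2\rangle .
$$

The hypothesis reads $e^{\ell_i}(v_i'-R)=\rho(v_i-R)$. Hence, for all $i,l$,

$$
e^{\ell_i-\ell_l}(v_i'-R)(v_l-R)=(v_l'-R)(v_i-R). \tag{C.2}
$$

Suppose $\ell_i-\ell_l$ is nonconstant. Choose a line through $0$ on which both it and $R$ are nonconstant. On this line, for real $a\ne0$ and $b$,

$$
e^{a\zeta+b}=Q(R),\qquad Q(x):=\frac{(v_l'-x)(v_i-x)}{(v_i'-x)(v_l-x)}.
$$

The meromorphic function $R$ omits every zero and pole of the nonconstant rational function $Q$. By Picard's theorem it omits at most two values. Therefore $Q(x)=((x-\alpha)/(x-\beta))^m$ with real $\alpha\ne\beta$ and $m\in\{1,2\}$. It follows that

$$
\frac{R-\alpha}{R-\beta}=\sigma e^{(a\zeta+b)/m},\qquad \sigma^m=1.
$$

Since $R$ is finite at the real point $-b/a$, we have $\sigma\ne1$. So $m=2$ and $\sigma=-1$. No factor of $Q$ cancels, which forces $v_i=\alpha$ and $v_i'=\beta$. Then $v_i-R(0)$ and $v_i'-R(0)$ have opposite signs, contrary to $\rho(0)>0$.

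Hence every $\ell_i-\ell_l$ is constant. The range of $R$ contains an interval, so (C.2) is an identity between quadratic polynomials in $R$. It gives $\ell_i=\ell_l$ and $\{v_i',v_l\}=\{v_l',v_i\}$. Choosing $l$ with $v_l\ne v_i$ shows that $v_i'=v_i$. Equality of the $\ell_i$ shows that $k_i'-k_i$ is a common vector orthogonal to all differences $k_i-k_l$, so it is zero. Finally, $(\rho-1)(v_i-R)=0$ for two distinct values $v_i$. Thus $\rho=1$.

*Step 3: infinitesimal rigidity.* We claim that if $D\Psi(w_i)[a_i,b_i]=\varphi\Psi(w_i)$ for all $i$, then $\varphi=0$. Now put $\ell_i(q):=\tau^{-1}\langle q-k_i,a_i\rangle$. Eliminating $\varphi$ by (C.1) gives

$$
(\ell_i-\ell_l)(v_i-R)(v_l-R)=b_l(v_i-R)-b_i(v_l-R). \tag{C.3}
$$

Every point of $\mathbb R^d$ lies on a line where $R$ is nonconstant. On that line $R$ has a nonreal pole, of order $m$ say. A nonzero real affine function has no nonreal zero. So unless $\ell_i-\ell_l$ vanishes on the line, the left side of (C.3) has a pole of order $2m$, while the right side has order at most $m$.

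Thus all the $\ell_i$ coincide. This common affine function vanishes at every $k_i$, so it is zero. Comparing coefficients of $R$ in (C.3) gives $b_i=b_l$ and $b_i(v_i-v_l)=0$. Hence all $b_i$ vanish, and $\varphi=0$.

*Step 4: compactness.* Suppose (ii) fails. Then there is a sequence of counterexamples, whose index we suppress, with $F_i\to R$, $x_i\to w_i^*$, $\psi\ne0$, and

$$
\frac{\Psi_{F_i}(x_i')-\Psi_{F_i}(x_i)}{\|\psi\|}-\frac{\psi}{\|\psi\|}\Psi_{F_i}(x_i)\longrightarrow0. \tag{C.4}
$$

By (i), $(x_i'-x_i)/\|\psi\|$ is bounded. Pass to a subsequence on which it tends to $\xi_i$ and $\|\psi\|\to s\ge0$. The first quotient in (C.4) converges uniformly. Its limit is $(\Psi(w_i^*+s\xi_i)-\Psi(w_i^*))/s$ if $s>0$, and $D\Psi(w_i^*)[\xi_i]$ if $s=0$.

The values $v_i^*$ are not all equal, so $\sum_i\Psi(w_i^*)^2>0$ on $\mathbb B$. Multiplying (C.4) by $\Psi_{F_i}(x_i)$ and summing therefore shows that $\psi/\|\psi\|$ converges uniformly to some $\varphi$ of norm one. If $s>0$, this contradicts Step 2 with $\rho=1+s\varphi\ge e^{-A}/2$. If $s=0$, it contradicts Step 3. ∎

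### C.3 Normalizer mismatch and key displacement

**Lemma C.3** (Window bound)**.** *Put $b_n:=\sum_{t=n}^{2n}t\,\mathcal E_{j,t}$. For all sufficiently large $n>j$,*

$$
\|Z_n^{\rm R}-Z_n\|+\sum_{t=n+1}^{2n}\|k_t^{\rm R}-k_t\|\le Cb_n.
$$

*Proof.* Let $d_t:=\|H_t\|+\|H_{t-1}\|$, so that $\sum_{t=n+1}^{2n}d_t\le2b_n$. For large $t$ we have $\|R_t-R\|\le\delta$. Lemmas 3.1 and C.2(i) then give

$$
\|w_t^{\rm R}-w_t\|\le C(d_t+\|\psi_{t-1}\|). \tag{C.5}
$$

Also $Z_t(\psi_t-\psi_{t-1})=\kappa(\cdot,k_t^{\rm R})-(1+\psi_{t-1})\kappa(\cdot,k_t)$. Hence, for $n<t\le2n$,

$$
\|\psi_t-\psi_{t-1}\|\le\frac Cn(d_t+\|\psi_{t-1}\|). \tag{C.6}
$$

Let $a_+$ and $a_-$ be the largest and smallest values of $\|\psi_t\|$ for $n\le t\le2n$. For large $n$, (C.6) bounds either of two consecutive norms by $1+2C/n$ times the sum of the other and $Cd_t/n$. Iterating from a minimizing time gives

$$
a_+\le C(a_-+b_n/n). \tag{C.7}
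$$

Call a block $\{s+1,\dots,s+r\}$, with $r\mid s$, *good* if $\|w_{s+i}-w_i^*\|\le\delta$ for all $i$. Apply convergence of the empirical block laws to a continuous bump function at $(w_1^*,\dots,w_r^*)$. It shows that $(n,2n]$ contains at least $cn$ good blocks for large $n$.

On a good block, use Lemma C.2(ii) with $\psi=\psi_s$, $F_i=R_{s+i}$, $x_i=w_{s+i}$, and $x_i'=w^{\rm R}_{s+i}$. By Lemma 3.1 and (C.6),

$$
a_-\le C\sum_{i=1}^r\big(d_{s+i}+\|\psi_{s+i-1}-\psi_s\|\big)\le C\sum_{i=1}^rd_{s+i}+\frac{Ca_+}{n}.
$$

Averaging over good blocks yields $a_-\le C(b_n+a_+)/n$. With (C.7), this gives $a_+\le Cb_n/n$ for large $n$. Now use $\|Z_n^{\rm R}-Z_n\|\le na_+$ and sum (C.5). ∎

**Lemma C.4** (Cost of concealing a missing entry)**.** *Let $\Delta_n:=1+\sum_{t=j+1}^n\|k_t^{\rm R}-k_t\|$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\|Z_n^{\rm R}-Z_n\|\ge c_\varepsilon\Delta_n^{-1-\varepsilon}$ for all $n\ge j$.*

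*Proof.* The functional

$$
\lambda(h):=-h(k_j)+\sum_{t=j+1}^n\big(h(k_t^{\rm R})-h(k_t)\big)
$$

has norm at most $\Delta_n$ on $C^1(\mathbb B)$. Put

$$
G(q):=e^{\|q\|^2/(2\tau)}(Z_n^{\rm R}-Z_n)(q)=\lambda\big(e^{\langle q,\cdot\rangle/\tau-\|\cdot\|^2/(2\tau)}\big).
$$

For an auxiliary $\xi\sim N(0,\tau I_d)$, we have $\mathbb E_\xi G(\xi)=\lambda(1)=-1$.

Let $P$ be the Taylor polynomial of $G$ of degree $m\ge1$. The remainder of the exponential series, together with its derivative in $k$, gives

$$
|G(q)-P(q)|\le\Delta_nC^m\|q\|^me^{C\|q\|}/m!.
$$

By (P1), for every real $q$,

$$
|P(q)|\le C^m(1+\|q\|)^m\big(\|G\|+\Delta_n/m!\big).
$$

Since $\mathbb E_\xi[(1+\|\xi\|)^me^{C\|\xi\|}]\le C^m\sqrt{m!}$, there is $C_1\ge1$ such that

$$
1\le C_1^m\big(\sqrt{m!}\,\|G\|+\Delta_n/\sqrt{m!}\big)\qquad(m\ge1).
$$

Take the least $m$ with $\sqrt{m!}\ge2\Delta_nC_1^m$. Then $\|G\|\ge(2C_1^m\sqrt{m!})^{-1}$. Minimality gives $\sqrt{m!}\le2\Delta_n(2C_1)^m$. Factorials grow faster than exponentials, so this also gives $(2C_1^2)^m\le C_\varepsilon\Delta_n^\varepsilon$. Hence $C_1^m\sqrt{m!}\le2C_\varepsilon\Delta_n^{1+\varepsilon}$, and the claim follows. ∎

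### C.4 Proof of Theorem 4.4

Put $S_n:=1+\sum_{t=j+1}^nt\,\mathcal E_{j,t}$. Summing Lemma C.3 over dyadic windows gives $\Delta_n\le CS_{2n}$, where $C$ absorbs finitely many initial displacements. Lemmas C.3 and C.4 then give, for large $n$,

$$
S_{2n}-S_{n-1}=b_n\ge c_\varepsilon S_{2n}^{-1-\varepsilon}.
$$

Consequently,

$$
S_{2n}^{2+\varepsilon}-S_{n-1}^{2+\varepsilon}\ge S_{2n}^{1+\varepsilon}(S_{2n}-S_{n-1})\ge c_\varepsilon .
$$

Summing over the disjoint windows with $n=3^i$ gives $S_n\ge c_\varepsilon'(\log n)^{1/(2+\varepsilon)}$ for large $n$. Since $\varepsilon$ is arbitrary, (i) follows.

It suffices to prove (ii) for $\varepsilon<1/2$. If it failed, then $S_n=O((\log n)^{1/2-\varepsilon})$, contrary to (i) with $\varepsilon/2$.

If all keys have norm $\varrho$, then $(Z_n^{\rm R}-Z_n)(0)=-e^{-\varrho^2/(2\tau)}$. Lemma C.3 gives $b_n\ge c$, which proves (iii). ∎

## D Repairing writers (Section 4)

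Assume (R1)–(R2). In this appendix, constants and $o(1)$ terms are deterministic and independent of $j$. Put $\mathcal F_s:=\sigma(\theta,w_{1:s})$. By (S) and (R1), $k_s$ is independent of $\mathcal F_{s-1}$. Signs of vectors are taken coordinatewise, with $\operatorname{sgn}0=0$.

### D.1 Polynomial bases and schedules

Let $k_0$ be the center of $B_0$, and set $\chi(k):=\min\{1,\operatorname{dist}(k,\mathbb R^d\setminus B_0)\}$. Apply Gram–Schmidt in order of degree. This gives a basis $(g_i)$ of all polynomials, and a basis $(f_i)$ of those vanishing at $k_0$, such that

$$
\mathbb E[\chi(k_1)g_i(k_1)g_l(k_1)]=\mathbb E[\chi(k_1)\langle\nabla f_i(k_1),\nabla f_l(k_1)\rangle]=\mathbf 1_{i=l}. \tag{D.1}
$$

For $P$ of degree at most $n$, where $n\ge1$,

$$
\sup_{B_0}|P|\le Cn^{d+1}\,\mathbb E[\chi(k_1)P(k_1)^2]^{1/2}.
$$

Indeed, by (P2), $|P|$ is at least half its maximum at points of $B_0$ within $cn^{-2}$ of a maximizer. That region contains a ball of radius $c'n^{-2}$ on which $\chi\ge c'n^{-2}$, and (R1) applies.

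Use this bound for $g_i$ and the partial derivatives of $f_i$. By (P2), basis polynomials of degree at most $n$ have $C^2(B_0)$ norm at most $Cn^C$. By (P1), they are bounded by $C^n$ on the polydisc $\mathbb D:=\{k\in\mathbb C^d:\max_a|k_a|\le K+1\}$. Cauchy's estimates give a bound of the same form in $C^2(\mathbb B)$.

We assign levels to basis polynomials by one of two schedules, defined for $t\ge16$.

| Schedule | Level of a polynomial of degree $n$ | $L(t)$ | Key region $\mathbb K$ |
|---|---|---|---|
| General | $\max\{1,n\}$ | $\lceil70\log t/\log\log t\rceil$ | $\mathbb B$ |
| Under (R3) | least $\ell\ge1$ with $n\le2^\ell$ | $\lceil20\log\log t\rceil$ | $B_0$ |

In either case there is $\Lambda\ge e$ with the following property. Each basis has at most $\Lambda^\ell$ members of level at most $\ell$, and their values, gradients, and Hessians are bounded by $\Lambda^\ell$ on $\mathbb K$.

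Put $\Gamma_t:=\Lambda^{L(t)}$. This sequence is nondecreasing and is $t^{o(1)}$. For large $t$, we have $\Gamma_t\ge\log t$, and $\Gamma_s\ge\Gamma_t/\Lambda$ whenever $s\ge t/2$.

A basis polynomial is *active* at $t$ if its level is at most $L(t)$. It is *settled* at $t$ if its level is at most $L(t)/10$. For large $t$, all basis polynomials of degree at most $2m_t$ are settled, and every settled polynomial is already active at $\lfloor\sqrt t\rfloor$.

For $q\in\mathbb B$, define

$$
\pi_q(k):=\sum_{i=0}^{m_t}\frac1{i!}\Big(-\frac{\|q-k\|^2}{2\tau}\Big)^i .
$$

For large $t$,

$$
\sup_{\mathbb D}|\kappa(q,\cdot)-\pi_q|\le t^{-2},\qquad \pi_q=\sum_ia_ig_i=\pi_q(k_0)+\sum_ia_i'f_i. \tag{D.2}
$$

Each sum has at most $\Gamma_t$ terms, all settled at $t$. The coefficients are bounded by a constant, by (D.1), because $\pi_q$ and its gradient are uniformly bounded on $\mathbb B$.

### D.2 A drift estimate

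**Lemma D.1** (Sign feedback)**.** *Let $t\ge3$ and $0\le s_0\le t/2$. Let $(X_s)_{s_0\le s\le t}$ be real and adapted. Suppose that, for deterministic $\iota_s,\eta_s>0$ and $s_0<s\le t$,*

$$
|X_s-X_{s-1}|\le\iota_s,\qquad
\operatorname{sgn}(X_{s-1})\,\mathbb E[X_s-X_{s-1}\mid\mathcal F_{s-1}]\le-\eta_s\ \text{ on }\{X_{s-1}\ne0\}.
$$

*Put $\iota:=\max_{t/2<s\le t}\iota_s$, $\eta:=\min_{t/2<s\le t}\eta_s$, and $\sigma^2:=\sum_{s_0<s\le t}\iota_s^2$. If $|X_{s_0}|+3\sigma\log t\le\eta t/4$ a.s., then*

$$
\mathbb P\big(|X_t|>\iota+\iota^2(\log t)^2/\eta\big)\le2te^{-(\log t)^2/2}.
$$

*Proof.* The martingale part of $X$ has increments bounded by $2\iota_s$. Apply the Azuma–Hoeffding inequality and a union bound over $u$. Outside an event of the stated probability, its change over every $[u,t]$ has absolute value at most $2\log t\,(\sum_{s>u}\iota_s^2)^{1/2}$.

Work outside that event and assume, by symmetry, that $X_t>0$. Let $u\ge s_0$ be least such that $X_u,\dots,X_t$ are all positive. Either $u=s_0$ or $X_u\le\iota_u$. Moreover,

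$$
X_t\le X_u-\sum_{s=u+1}^t\eta_s+2\log t\Big(\sum_{s=u+1}^t\iota_s^2\Big)^{1/2}.
$$

If $u\le t/2$, the right side is at most $|X_{s_0}|+3\sigma\log t-\eta t/2<0$, a contradiction. Otherwise it is at most $\iota-\eta(t-u)+2\iota\sqrt{t-u}\,\log t$, which is at most $\iota+\iota^2(\log t)^2/\eta$. ∎

### D.3 Proof of Theorem 4.3

*Step 1: the writer.* Let $\bar\mu_s$ be the empirical law of $w_1,\dots,w_s$. For $s\ge j$, define

$$
\nu_s:=\sum_{u\le s,\,u\ne j}\delta_{w_u^{\rm R}}-(s-1)\bar\mu_s,\qquad
X_{i,s}:=\int f_i(k)\,d\nu_s,\qquad Y_{i,s}:=\int g_i(k)v\,d\nu_s.
$$

The measure $\nu_s$ has total mass zero. The writer can compute it from its memory and the inputs, without knowing $j$.

Fix a large constant $t_0\ge16$. At time $s$, the writer appends $\Phi(z_s)$ unless $s>t_0$ and its memory has exactly $s-2$ entries. In that case it appends

$$
\begin{aligned}
k_s^{\rm R}&:=k_s-\frac{\Gamma_s^2}{s}\chi(k_s)\sum_{f_i\text{ active at }s}\operatorname{sgn}(X_{i,s-1})\nabla f_i(k_s),\\
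v_s^{\rm R}&:=v_s-\frac{\Gamma_s^6}{s}\chi(k_s)\sum_{g_i\text{ active at }s}\operatorname{sgn}(Y_{i,s-1})\,g_i(k_s).
\end{aligned}
$$

The original run satisfies (S). The displacements satisfy

$$
\|k_s^{\rm R}-k_s\|\le\chi(k_s)\Gamma_s^4/s,\qquad \|v_s^{\rm R}-v_s\|\le\sqrt p\,\Gamma_s^8/s. \tag{D.3}
$$

For large $t_0$, keys in $B_0$ stay in $B_0$, other keys do not move, and (R2) keeps values within their bound. Hence (B) holds.

*Step 2: drift.* We have $\nu_j=\bar\mu_j-\delta_{w_j}$ and, for $s>j$,

$$
\nu_s-\nu_{s-1}=\delta_{w_s^{\rm R}}-\delta_{w_s}+(\delta_{w_s}-\bar\mu_{s-1})/s. \tag{D.4}
$$

Let $s>\max\{j,t_0\}$ and consider active polynomials. Expand $f_i(k_s^{\rm R})$ to first order, bounding the remainder by the Hessian. Also write

$$
g_i(k_s^{\rm R})v_s^{\rm R}-g_i(k_s)v_s=g_i(k_s)(v_s^{\rm R}-v_s)+\big(g_i(k_s^{\rm R})-g_i(k_s)\big)v_s^{\rm R}.
$$

Then (D.1), (D.3), and (D.4) give

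$$
\begin{aligned}
\mathbb E[X_{i,s}-X_{i,s-1}\mid\mathcal F_{s-1}]&=-\frac{\Gamma_s^2}s\operatorname{sgn}(X_{i,s-1})+O\Big(\frac{\Gamma_s}s+\frac{\Gamma_s^9}{s^2}\Big),\\
\mathbb E[Y_{i,s}-Y_{i,s-1}\mid\mathcal F_{s-1}]&=-\frac{\Gamma_s^6}s\operatorname{sgn}(Y_{i,s-1})+O\Big(\frac{\Gamma_s^5}s\Big).
\end{aligned}
$$

The increments themselves are $O(\Gamma_s^9/s)$. For large $t_0$, every active scalar coordinate therefore satisfies the increment and drift hypotheses of Lemma D.1 with

$$
\iota_s=\Gamma_s^{10}/s,\qquad \eta_s=\Gamma_s^2/(2s).
$$

*Step 3: settled coordinates.* Let $t$ be large and $j\le t/2$. Consider a polynomial of level $\ell$ that is settled at $t$. Let $s_0\ge\max\{j,t_0\}$ be least such that it is active at all later times. Then $s_0\le t/2$.

For $j<s\le s_0$, either no displacement occurs or $\Gamma_s\le\Lambda^\ell$. By (D.3)–(D.4), its coordinates at time $s_0$ are bounded by

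$$
C\Lambda^{9\ell}\log t\le C\Gamma_t^{1.9}.
$$

In Lemma D.1 we have $\sigma\le C$, $\iota\le2\Gamma_t^{10}/t$, and $\eta t\ge\Gamma_t^2/(2\Lambda^2)$. Its initial condition thus holds for large $t$. Take a union bound over at most $(p+1)\Gamma_t$ coordinates. With probability at least $1-e^{-(\log t)^2/3}$, all settled coordinates at time $t$ are bounded by $C\Gamma_t^{20}/t$.

*Step 4: readouts.* On this event use (D.2). Since $\nu_t$ has mass zero and total variation at most $2t$,

$$
\Big|\int\kappa(q,k)\,d\nu_t\Big|+\Big\|\int\kappa(q,k)v\,d\nu_t\Big\|\le\frac{C\Gamma_t^{21}}t\qquad(q\in\mathbb B).
$$

The function $\kappa(q,k)(v-R_t(q))$ has zero integral against $\bar\mu_t$. Its integral against $\nu_t$ is therefore $H_t(q)$. By (1), $\mathcal E_{j,t}\le C\Gamma_t^{21}/t^2$. The two schedules give the two stated rates.

On the exceptional event, $\mathcal E_{j,t}\le2V$, which gives the second-moment bound. A union bound over $j\le t/2$ and the Borel–Cantelli lemma give the almost-sure statement. ∎

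### D.4 Proof of Theorem 4.2

Use the general schedule.

*Step 1: a slowly varying polynomial target.* Each $R_s$ is holomorphic and bounded by $2V$ on $\{\|\operatorname{Im}q\|\le\tau/K\}$. Indeed, after the common Gaussian factor is canceled, every term of its denominator has argument in $[-1,1]$, and $\cos1>1/2$.

Let $\Pi_n$ truncate the tensor Chebyshev expansion on $[-K,K]^d$ to total degree $n$. Its norm on continuous functions is at most $2^d(n+1)^d$. Chebyshev coefficients of a function bounded and holomorphic in a Bernstein ellipse decay geometrically [10, Chapter 8]. Applying this in each variable gives $\|R_s-\Pi_nR_s\|_{\mathbb B}\le Ce^{-cn}$.

Set $n_s:=\lfloor\log s/(10\log\log s)\rfloor$ for $s\ge16$, and $n_s:=0$ otherwise. Define

$$
P_s:=\frac1s\sum_{u\le s}\Pi_{n_u}R_s.
$$

This polynomial has degree at most $n_s$, and for large $s$,

$$
\|P_s-R_s\|_{\mathbb B}\le s^{-c/\log\log s},\qquad \|P_s-P_{s-1}\|_{\mathbb B}\le s^{-1+o(1)}. \tag{D.5}
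$$

For the first bound, split the average at $u=\sqrt s$. For the second, use $R_s-R_{s-1}=O(1/s)$ on the cube and

$$
P_s-P_{s-1}=\frac1s\sum_{u\le s}\Pi_{n_u}(R_s-R_{s-1})+\frac1s\big(\Pi_{n_s}R_{s-1}-P_{s-1}\big).
$$

*Step 2: the writer.* For a polynomial $P$ and an entire function $h$, put

$$
J(P,h):=e^{-\|k_j\|^2/(2\tau)}\,P(\tau\nabla_k)\big[e^{\|k\|^2/(2\tau)}h(k)\big]\Big|_{k=k_j}.
$$

Then $J(P,\kappa(q,\cdot))=P(q)\kappa(q,k_j)$. If $\deg P\le n_s$, then (P1), Cauchy's estimates, and $n_s!\le s^{1/10}$ give

$$
\|J(P,h)\|\le s^{1/10+o(1)}\|P\|_{\mathbb B}\sup_{\mathbb D}|h|. \tag{D.6}
$$

Define

$$
\lambda_s(h):=\sum_{u\le s,\,u\ne j}h(k_u)v_u^{\rm R}-\sum_{u\le s}h(k_u)v_u+J(P_s,h),\qquad Y_{i,s}:=\lambda_s(g_i).
$$

The writer can compute these quantities, because $k_j$ is the sum of the observed keys minus the sum of the stored keys. Under the same trigger as in Appendix D.3, it keeps $k_s$ and writes

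$$
v_s^{\rm R}:=v_s-s^{-3/4}\chi(k_s)\sum_{g_i\text{ active at }s}\operatorname{sgn}(Y_{i,s-1})\,g_i(k_s).
$$

The displacement is at most $\sqrt p\,\Gamma_s^2s^{-3/4}$, so (B) holds for large $t_0$.

*Step 3: drift and conclusion.* For active $g_i$, (D.5)–(D.6) bound $J(P_s-P_{s-1},g_i)$ by $s^{-9/10+o(1)}$. By (D.1), each active coordinate thus satisfies the increment and drift hypotheses of Lemma D.1 with $\iota_s=2\Gamma_s^3s^{-3/4}$ and $\eta_s=s^{-3/4}/2$.

For a polynomial settled at $t$, take $s_0:=\max\{j,\lfloor\sqrt t\rfloor\}$. Displacements up to time $s_0$ occur only at times at most $\sqrt t$. Together with (D.6), this gives $\|Y_{i,s_0}\|\le t^{1/8+o(1)}$. Since $\sigma\le C$ and $\eta t=t^{1/4}/2$, Lemma D.1 applies. With probability at least $1-e^{-(\log t)^2/3}$, all settled coordinates are at most $t^{-3/4+o(1)}$.

We also have $\|\lambda_t(h)\|\le Ct\sup_{\mathbb D}|h|$. So (D.2) gives $\|\lambda_t(\kappa(q,\cdot))\|\le t^{-3/4+o(1)}$ for all $q\in\mathbb B$. By (2),

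$$
H_t(q)=\lambda_t(\kappa(q,\cdot))+\kappa(q,k_j)\big(R_t(q)-P_t(q)\big).
$$

Now (1) and (D.5) give $\mathcal E_{j,t}\le t^{-1-c/\log\log t}$, after decreasing $c$. The exceptional event is handled as in Appendix D.3. ∎

## E Signed single-write influence and predictive gains (Section 5)

### E.1 Proof of Corollary 5.1

For $\|a\|,\|b\|\le V$, the squared losses at a target $y$ differ by at most $2(V+\|y\|)\|a-b\|$. As in [6, Lemma 4.1], Cauchy–Schwarz gives

$$
|C^{\rm R,del}_{j,T}+C^{\rm R,reg}_{j,T}|\le2\Big(V+\sqrt{\mathbb E\|y_1\|^2}\Big)(\mathbb E\,\mathcal E_{j,T-1}^2)^{1/2}. \tag{E.1}
$$

Apply Theorem 4.3. ∎

### E.2 Proof of Theorem 5.2

*Realization of tests.* The finite sequences over $\mathcal W$ form an uncountable standard Borel space, which is Borel isomorphic to $[-1,1]$. Let the state encode the observed pairs, let the update extend this sequence by $\Phi(z_t)$, and let $\phi$ decode it and apply the query rule. The update ignores the readout, so $q_T^{\rm R}=q_T$. Both upper bounds now follow from (E.1) and Theorems 4.2 and 4.3.

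*Lower bounds.* Fix a state-blind writer. Then $h:=R_t^{\rm R}-R_t$ is a function of $w_{1:t}$ and does not depend on the test. The loss difference at query $q$ and target $y$ is

$$
\mathcal L_y(q)=2h(q)R_t(q)+h(q)^2-2yh(q).
$$

Write $\operatorname{osc}$ for the maximum minus the minimum on $\mathbb B$, and put $\omega_t:=\operatorname{osc}\mathcal L_0+\operatorname{osc}\mathcal L_1$. Since $\mathcal L_0-\mathcal L_1=2h$, we have $\operatorname{osc}h\le\omega_t/2$. Let $q$ and $q'$ maximize and minimize $R_t$. Then

$$
\mathcal L_0(q)-\mathcal L_0(q')=2h(q)\operatorname{osc}R_t+\big(h(q)-h(q')\big)\big(2R_t(q')+h(q)+h(q')\big).
$$

Hence $2|h(q)|\operatorname{osc}R_t\le(1+3V)\omega_t$. By Lemma C.1, $\operatorname{osc}R_t$ has a positive limit a.s. Since $\mathcal E_{j,t}\le|h(q)|+\omega_t/2$, we obtain $\mathcal E_{j,t}=O(\omega_t)$ a.s.

Consider four tests: for each $y\in\{0,1\}$, query either a maximizer or a minimizer of $\mathcal L_y$ at every time. Borel selections exist because $\mathcal L_y$ is Borel in the data and continuous on the compact query ball. For these tests,

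$$
\mathbb E\,\omega_t\le\sum_{\text{four tests}}|D^{\rm R}_{j,t+1}|.
$$

Theorem 4.4 gives $\sum_tt\,\omega_t=\infty$ a.s. Thus one of the tests has $\sum_TT|D^{\rm R}_{j,T}|=\infty$, and its upper exponent is at least $-2$.

For a key-preserving writer, Theorem 4.1 gives $t^{1+\varepsilon}\omega_t\to\infty$ a.s. for every $\varepsilon>0$. Fatou's lemma gives $t^{1+\varepsilon}\mathbb E\,\omega_t\to\infty$. The largest of the four upper exponents is therefore at least $-1$. ∎

## F Hypotheses for the main results

All results assume (B) and (S), with $d,p,K,V,\tau$ fixed.

| Result | Further conditions | Writers | Conclusion |
|---|---|---|---|
| Thm. 4.1 | (I1) | Any bounded refit of values | Error at least $t^{-1-C/\log\log t}$ for all large $t$ |
| Thm. 4.2 | (R1)–(R2) | One key-preserving writer | Error at most $t^{-1-c/\log\log t}$ |
| Thm. 4.3 | (R1)–(R2) | One state-blind writer | Error at most $t^{-2+C/\log\log t}$; at most $t^{-2}(\log t)^C$ under (R3) |
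| Thm. 4.4 | (I1)–(I2) | Any later pairs in $\mathcal W$ | Error at least $t^{-2}(\log t)^{-1/2-\varepsilon}$ infinitely often |
| Cor. 5.1 | (R1)–(R2) | Writer of Thm. 4.3 | Deletion plus regeneration at most $T^{-2+o(1)}$ in magnitude |
| Thm. 5.2 | (I1), (R1)–(R2), $p=1$ | State-blind writers | Minimax decay exponent 2, or 1 with preserved keys |
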